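# Blind deconvolution on the Euclidean motion group and uniqueness of inextensible planar manipulator design

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

When a long manipulator is modelled by a degenerate diffusion on the Euclidean motion group, its design leads to the equation $k*f=h$. Here $k$ describes the lower part of the arm, and is usually assumed known. We prove that, for an inextensible planar lower part with piecewise smooth coefficients, only its length need be known. If $h$ has all exponential moments, then its positional marginal determines the rest shape and flexibility of that part at every point, with no further assumption on the probability measure $f$. In particular, such an arm is determined by the distribution of its tip. The same holds in space if the ratio of the two bending compliances is never a perfect square, and also within the class of round, everywhere curved arms. For extensible planar arms the positional statement is false, although the joint law of tip position and orientation still determines the arm.

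KEYWORDS: Blind deconvolution; Carleman estimate; Degenerate diffusion; Inverse problem; Manipulator arm; Wormlike chain.

## 1. Introduction

A manipulator with many discretely actuated modules has too many configurations to list, and is better described by the distribution of the frames that it reaches. Stacking two segments convolves their distributions.[1] For a large number of modules, Wang and Chirikjian[2] model this distribution by a degenerate diffusion on the motion group, with arc length as time. The same processes describe semiflexible polymers.[3]

Design is the inverse problem. A lower part with distribution $k$ and an upper part with distribution $f$ attain a target $h$ when

$$k*f=h. \tag{1.1}$$

Chirikjian[4] studied the regularized solution of this equation for $f$, and Kyatkin and Chirikjian[5] fitted manipulators with few parameters to a target. Kim, Liu, Luo and Wang,[6] whose paper is our starting point, estimate $f$ from a sample of $h$ when $k$ is a known diffusion, and then fit kinematic parameters to the estimate (see also refs. [7, 8]).

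Behind these procedures is the question of how many designs produce the same density. In a commutative group there are many, since segments can be reordered and Gaussian variance can be moved from one factor to the other. Euclidean deconvolution with unknown noise therefore needs assumptions on the signal, such as a lower bound on its characteristic function[9] or dependence between its components.[10]

We show that the motion group behaves differently. For inextensible planar arms, a light-tailed target admits at most one lower part of any given length, even when the upper part is an arbitrary probability measure. This remains true if orientations are discarded and only the position of the hand is prescribed. Thus no choice of the later modules can conceal a change in the earlier ones. To our knowledge this uniqueness is new, even when there is no upper part.

The proof applies a large force to the tip by exponential tilting. The stretched arm forgets the unknown factor up to an exponentially small error. We construct an approximate solution of the same accuracy, in the form of a Laplace transform, and recover the coefficients from the transformed function. The use of a Laplace representation follows Simon's approach to the local Borg–Marchenko theorem.[11] The weighted estimate follows the method of Bukhgeim and Klibanov,[12] and the phase function is that of the semiclassical theory of potential wells.[13,14] Exponentially accurate quasimodes and Laplace transforms are also combined in ref. [15], for a boundary value problem.

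The paper is arranged as follows. Section 2 fixes notation and Section 3 defines the arms. Section 4 states the main theorem and a statistical consequence, while Section 5 treats design and extensible arms. Section 6 states the analytic results on which the main theorem rests. The proofs are in the Appendices.

## 2. Notation

Let $d\in\{2,3\}$ and $m=d-1$. An element $g=(A,\mathbf r)$ of $\mathbb{SE}(d)$ acts on $\mathbb R^d$ by $gx=Ax+\mathbf r$. Let $k$ be a probability measure on $\mathbb{SE}(d)$, and let $f$ be one on $\mathbb{SE}(d)$ or $\mathbb R^d$. Then $k*f$ is the law of $gx$ for independent $g\sim k$ and $x\sim f$. A bar denotes the positional marginal, so that $\overline{k*f}=k*\bar f$. We call $f$ *light-tailed* if
$$\int \mathrm e^{r|x|}\,\bar f(\mathrm dx)<\infty\quad\text{for all } r>0 .$$

Let $\mathfrak X_i$ be the standard basis of $\mathfrak{so}(d)$, and $\tilde{\mathfrak X}_i$ the corresponding left invariant vector fields. On the unit sphere $\mathbb S\subset\mathbb R^d$ put
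$$J_iF(\xi)=\frac{\mathrm d}{\mathrm dr}F(\mathrm e^{-r\mathfrak X_i}\xi)\Big|_{r=0}.$$
The norm of $L^2(\mathbb S)$ is $\|\cdot\|$, and $F^\circ=F/\|F\|$. A dot denotes differentiation in arc length $s$.

The positive constants $c,C$ may change from line to line. They never depend on $s$ or on the large parameters $\lambda,\mu$. We write $F\ll G$ for $F\le CG$, and $F\asymp G$ for $F\ll G\ll F$.

## 3. Diffusions and Distributions on $\mathbb{SE}(d)$

An *arm* consists of a length $L>0$ and a profile
$$\theta(s)=(\mathbf t(s),\Sigma(s)),\qquad 0\le s<L .$$
Here $\mathbf t(s)\in\mathbb S$ is the tangent of the rest shape. The compliance $\Sigma=(\sigma_{ij})$ is a positive definite matrix of size $\dim\mathfrak{so}(d)$. We assume that $[0,L)$ is a finite union of intervals $[s_j,s_{j+1})$, and that $\theta$ extends to a $C^\infty$ profile on the closure of each.

Let $A_s$ be the diffusion on $\mathbb{SO}(d)$ that starts at the identity and has generator $\sum\sigma_{ij}(s)\tilde{\mathfrak X}_i\tilde{\mathfrak X}_j$. The frame at arc length $s$ is

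$$g_s=\Big(A_s,\ \int_0^sA_r\mathbf t(r)\,\mathrm dr\Big). \tag{3.1}$$

Let $k_{[r,s]}$ be the law of $g_r^{-1}g_s$. The workspace distribution is $k=k_{[0,L]}$, and $k=k_{[0,s]}*k_{[s,L]}$. The backbone has unit speed, so arms are inextensible except in Section 5.1. Our frames are parallel when the arm is at rest. Another convention only multiplies the end frame by a fixed rotation.

A known arm can be cancelled from (1.1).

**Lemma 3.1.** *Let $k$ be the workspace distribution of an arm. If $f_1,f_2$ are light-tailed and $k*f_1=k*f_2$, then $f_1=f_2$.*

### 3.1. Planar arms

For $d=2$ the compliance is a scalar, the flexibility $\beta=\beta_1$. Suppose that $\beta$ is constant and $\mathbf t$ turns at a constant rate $\alpha$. Up to sign and frame conventions, we then obtain the distribution $c_L(\cdot\,|\alpha,\beta,0)$ of ref. [6].

### 3.2. Spatial arms

For $d=3$ the *bending compliances* $\beta_1\le\beta_2$ are the eigenvalues of the quadratic form $\Sigma$ restricted to $\mathbf t^\perp$. At a given point, the arm is

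- *non-resonant* if $\beta_2/\beta_1\notin\{1,4,9,16,\dots\}$;
- *round* if $\Sigma=\beta(\mathbf I-\mathbf t\mathbf t^{\mathsf T})+\gamma\,\mathbf t\mathbf t^{\mathsf T}$ for some $\beta,\gamma>0$;
- *curved* if $\dot{\mathbf t}\ne0$.

Non-resonance does not restrict the twist compliance or the coupling of twist with bending. Round curved arms include the helical wormlike chains of ref. [3] with non-zero rest curvature.

## 4. Blind Deconvolution

The main result is the following.

**Theorem 4.1.** *Let two arms have lengths $L_1\le L_2$, profiles $\theta_1,\theta_2$ and workspace distributions $k^1,k^2$. Assume one of the following:*

(i) *$d=2$;*

(ii) *$d=3$ and one of the arms is everywhere non-resonant;*

(iii) *$d=3$, both arms are everywhere round, and one is everywhere curved.*

*Let $f_1,f_2$ be probability measures on $\mathbb R^d$ such that $k^1*f_1=k^2*f_2=h$, with $h$ light-tailed. Then*

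$$\theta_1=\theta_2\ \text{ on }[0,L_1),\qquad f_1=k^2_{[L_1,L_2]}*f_2 .$$

*The same holds for probability measures $f_1,f_2$ on $\mathbb{SE}(d)$.*

The only ambiguity in (1.1) is therefore the place at which the arm is cut in two. This ambiguity is unavoidable, because $k*f=k_{[0,s]}*(k_{[s,L]}*f)$.

### 4.1. Statistical estimation

Let $\mathfrak A$ be a set of smooth planar profiles on $[0,L]$ that is compact in the uniform norm. For example, one may impose $\beta\ge\beta_0>0$ and a bound on each derivative of $\theta$, including that of order zero. Let $\mathfrak F$ be the set of probability measures on a fixed closed disc.

We observe independent positions $Y_1,\dots,Y_n$ with law $k^\theta*f$, where both $\theta\in\mathfrak A$ and $f\in\mathfrak F$ are unknown. Let $(\theta^n,f^n)$ minimize, over $\mathfrak A\times\mathfrak F$, the Wasserstein distance between the model and the empirical measure.

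**Corollary 4.2.** *Almost surely, $\theta^n\to\theta$ uniformly and $f^n\to f$ weakly, as $n\to\infty$.*

No separate experiment to calibrate $k$ is required. We do not claim a rate of convergence.

## 5. Manipulator Design

In ref. [6], part of an arm has been built and the remainder is to be chosen so as to approach a new target. When the target itself comes from an arm, we can say exactly when it is attained.

**Corollary 5.1.** *Let two arms, of any lengths, satisfy one of* (i)–(iii). *The equation $k^1*f=\overline{k^2}$ has a solution among the probability measures on $\mathbb R^d$ if and only if $L_1\le L_2$ and $\theta_1=\theta_2$ on $[0,L_1)$. The solution is then unique, and equals $\overline{k^2_{[L_1,L_2]}}$. In particular, if $\overline{k^1}=\overline{k^2}$, the arms have the same length and profile.*

For example, the deconvolution experiment of ref. [6] joins a segment with $\beta=0.7$ to one with $\beta=1$. The positional density of the result determines both flexibilities, both lengths and their order, among all planar arms of Section 3. These statements concern exact equality in the diffusion model. Different designs may still have very similar densities.

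### 5.1. Extensible arms

Identify $\mathbb R^2$ with $\mathbb C$, and give a planar arm a piecewise smooth extensibility $\epsilon(s)\ge0$. With independent Brownian motions $W,\tilde W$, its orientation and position start at zero and satisfy

$$\mathrm d\phi_s=\sqrt{2\beta}\,\mathrm dW,\qquad \mathrm dz_s=\mathrm e^{\mathrm i\phi_s}\,\mathbf t\,\big(\mathrm ds+\sqrt{2\epsilon}\,\mathrm d\tilde W\big). \tag{5.1}$$

**Theorem 5.2.** (a) *The law of $(\mathrm e^{\mathrm i\phi_L},z_L)$ determines $L$, $\mathbf t$, $\beta$ and $\epsilon$.*

(b) *Let $\mathbf t\equiv1$. For every smooth positive $\beta$ on $[0,L]$ there is a smooth $\epsilon\ge0$ for which $z_L$ is exactly an isotropic Gaussian. There are distinct extensible arms of the same length with the same positional distribution.*

Hence inextensibility cannot be omitted from Theorem 4.1.

## 6. Theoretical Properties

Throughout this section $[0,a]$ is a short interval on which the profile is smooth. We decrease $a$ when necessary, independently of $\lambda$.

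### 6.1. The stretched arm

On $\mathbb S$ define
$$\mathcal D=\sum\sigma_{ij}J_iJ_j,\qquad \Gamma(F,G)=\sum\sigma_{ij}J_iF\,J_jG,\qquad V=1-\mathbf t\cdot\xi .$$
The operator $\mathcal D$ is elliptic and symmetric on $L^2(\mathbb S)$. Put
$$\omega_j=\sqrt{2\beta_j}\quad(1\le j\le m),\qquad e_0=\tfrac12\sum_j\omega_j .$$
For a light-tailed $f$ on $\mathbb R^d$ and $\lambda>0$, let

$$u(s,\xi)=\exp\Big(\lambda^2s-\lambda\int_0^se_0\Big)\int \mathrm e^{\lambda^2\xi\cdot x}\,(k_{[s,L]}*f)(\mathrm dx). \tag{6.1}$$

This function is positive, and $u(0,\cdot)$ depends only on $h=k*f$. The process $A_s^{-1}\xi$ has generator $\mathcal D$, so the Feynman–Kac formula gives

$$\partial_su=Ku,\qquad K=-\mathcal D+\lambda^2V-\lambda e_0 . \tag{6.2}$$

This equation is parabolic in the direction of decreasing $s$.

Near $\mathbf t$, let $x_1,\dots,x_m$ be the components of $\xi$ in an orthonormal basis of $\mathbf t^\perp$ that diagonalizes $\Gamma$ at $\mathbf t$. There is a unique germ $\Phi(\xi;\theta)$ with

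$$\Gamma(\Phi,\Phi)=V,\qquad \Phi=\sum_j\frac{x_j^2}{2\omega_j}+O(|x|^3). \tag{6.3}$$

This is the usual phase at a non-degenerate well.[14] The graph of $\mathrm d\Phi$ is the local unstable manifold of a hyperbolic point of an analytic Hamiltonian field, so $\Phi$ is jointly analytic in $(\xi,\theta)$.

The vector field $Z=2\Gamma(\Phi,\cdot)$ vanishes at $\mathbf t$ and has linear part $\sum\omega_jx_j\partial_j$. The functions $\mathcal D\Phi-e_0$ and $\partial_s\Phi$ also vanish at $\mathbf t$. Direct calculation gives

$$(K-\partial_s)(\mathrm e^{-\lambda\Phi}b)=\mathrm e^{-\lambda\Phi}\big\{\lambda(Z+\mathcal D\Phi-e_0+\partial_s\Phi)b-(\mathcal D+\partial_s)b\big\}. \tag{6.4}$$

Let $\chi\ge0$ be a fixed smooth cutoff, equal to $1$ near $\mathbf t([0,a])$ and supported where $\Phi\asymp|\xi-\mathbf t(s)|^2$. We call $U=\chi\mathrm e^{-\lambda\Phi}b$ an *approximate solution with error* $\delta=\delta(\lambda)$ if, for large $\lambda$,

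- $b\asymp1$ on the support of $\chi$, and its first two $\xi$-derivatives are uniformly bounded there;
- $b$ is Lipschitz in $s$;
- $\|(K-\partial_s)U\|\le\delta\|U\|$ for almost every $s$.

By (6.4), $b=1$ gives an approximate solution with $\delta\ll\sqrt\lambda$. The next result removes the unknown factor $f$.

**Proposition 6.1.** *For any arm, let $U$ be an approximate solution with error $\delta\ll\sqrt\lambda$. Every positive solution $u$ of* (6.2) *on $[0,a]\times\mathbb S$ satisfies*
$$\|u^\circ(0)-U^\circ(0)\|\ll \mathrm e^{-c\lambda}+\delta/\lambda,$$
*as $\lambda\to\infty$.*

### 6.2. An exponentially accurate solution

Now suppose that the profile on $[0,a]$ is of one of three types: planar, non-resonant or round. In the round case, put $\eta=(\mathbf t,\beta)$, so that $\theta$ is described by $(\eta,\gamma)$. In the other cases, put $\eta=\theta$ and omit $\gamma$ from all formulas. We use local coordinates for $\eta$.

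**Lemma 6.2.** *There are real analytic coordinates $y=y(\xi;\eta)$, centred at $\mathbf t$, in which $Z=\sum\omega_jy_j\partial_{y_j}$. There is also a real function $\psi(s,\xi)$, with $\psi(0,\mathbf t(0))=0$, such that*

$$Z\psi=-(\mathcal D\Phi-e_0+\partial_\eta\Phi\cdot\dot\eta), \tag{6.5}$$

$$(K-\partial_s)\big(\mathrm e^{-\lambda\Phi+\psi}\,w(s,y)\big)=\mathrm e^{-\lambda\Phi+\psi}\,(\lambda Z-\partial_s-P)w . \tag{6.6}$$

*Here $P$ is a second-order operator in $y$ that does not depend on $\lambda$. Its coefficients are analytic in $(y,\eta)$ and polynomial in $(\dot\eta,\ddot\eta,\gamma)$. Moreover:*

(a) *Within each type, the germ $\Phi$ determines $\eta$, and the linear map $\partial_\eta\Phi$ is injective.*

(b) *The function $p=P1$ vanishes at $y=0$ and has the form*
$$p=\Lambda(\ddot\eta,\gamma)+G,$$
*where the linear map $\Lambda$ and the germ $G$ depend only on $(\eta,\dot\eta)$. The map $\Lambda$ is injective, provided that $\dot{\mathbf t}\neq0$ in the round case.*

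For a real power series $F=\sum F_\nu y^\nu$, put $|F|^2=\sum F_\nu^2$, with inner product $\langle\cdot,\cdot\rangle$. Let $N=\sum y_j\partial_{y_j}$, and let $\mathcal H_\rho$ be the Hilbert space with norm $|\rho^NF|$. Both $N$ and $Z$ are diagonal, with entries $\nu_1+\dots+\nu_m$ and $\nu\cdot\omega$ respectively.

**Proposition 6.3.** *There are $T,\rho_1>0$ and a function $v(s,\tau,y)$ on $[0,a]\times[0,T]$ such that $v$, $\partial_\tau v$ and $\partial_sv$ belong to $L^\infty_sL^2_\tau(\mathcal H_{\rho_1})$, and*

$$(Z\partial_\tau-\partial_s-P)v=0,\qquad Zv|_{\tau=0}=p . \tag{6.7}$$

*For a suitable cutoff, the formulas*

$$w=1+\int_0^T\mathrm e^{-\lambda\tau}v\,\mathrm d\tau,\qquad U=\chi\,\mathrm e^{-\lambda\Phi+\psi}\,w \tag{6.8}$$

*define an approximate solution with error $\delta\ll\mathrm e^{-c\lambda}$.*

No analyticity in $s$ is assumed. These results lead to local uniqueness.

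**Theorem 6.4.** *Under the hypotheses of Theorem* 4.1, *the profiles $\theta_1$ and $\theta_2$ agree on $[0,a_0]$ for some $a_0>0$.*

## Appendix A: Proofs to Sections 3–5

*Proof of Lemma 3.1.* Let $\mathcal P_\ell$ be the space of polynomial functions of degree at most $\ell$ on $\mathbb R^d$, or in the matrix entries on $\mathbb{SE}(d)$. It is finite-dimensional and invariant under the left action. Define $\mathcal M_sF(x)=\mathbb EF(g_sx)$ on $\mathcal P_\ell$. By Itô's formula,

$$\dot{\mathcal M}_s=\mathcal G_s\mathcal M_s,\qquad \mathcal M_0=\mathbf I, \tag{A1}$$

where the matrix $\mathcal G_s$ is linear in $(\mathbf t(s),\Sigma(s))$. Hence $\mathcal M_L$ is invertible. Since $\int F\,\mathrm d(k*f)=\int\mathcal M_LF\,\mathrm df$, the measures $f_1$ and $f_2$ have the same moments. Being light-tailed, they are equal. □

*Proof of Theorem 4.1.* We have $|x|\le|g_Lx|+L$, so $f_1$ and $f_2$ are light-tailed. Let $s_*\le L_1$ be maximal such that the profiles agree on $[0,s_*)$. Lemma 3.1 gives
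$$k^1_{[s_*,L_1]}*f_1=k^2_{[s_*,L_2]}*f_2 .$$
If $s_*<L_1$, then Theorem 6.4 applies to the remaining arms and contradicts maximality. Thus $s_*=L_1$, and the display is the second assertion. □

*Proof of Corollary 4.2.* By (A1), the moments of $k^\theta*f$ depend continuously on $(\theta,f)$. All these measures are supported in one disc. The map $(\theta,f)\mapsto k^\theta*f$ is therefore continuous in Wasserstein distance. It is injective by Theorem 4.1 and its domain is compact, so its inverse is continuous.

The distance from the fitted model to the true law is at most twice the distance from the empirical measure to the true law. The latter tends to zero almost surely. □

*Proof of Corollary 5.1.* Write $\overline{k^2}=k^2*\delta_0$. If $L_1\le L_2$, Theorem 4.1 gives necessity and uniqueness, and sufficiency is clear.

If $L_1>L_2$, the theorem gives $\delta_0=k^1_{[L_2,L_1]}*f$. For this remaining arm, the function (6.1) satisfies $u(0,\cdot)\equiv1$. This contradicts Proposition 6.1 with $b=1$, because $U^\circ(0)$ concentrates at a point. The last assertion follows by taking $f=\delta_0$ and exchanging the arms. □

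*Proof of Theorem 5.2.* Put $B(s)=\int_0^s\beta$.

(a) The identity $\mathbb E\mathrm e^{\mathrm i\phi_L}=\mathrm e^{-B(L)}$ determines $B(L)$. For integers $\ell\ge0$, independence of increments gives
$$\mathrm e^{\ell^2B(L)}\,\mathbb E\big[z_L\mathrm e^{\mathrm i\ell\phi_L}\big]=\int_0^L\mathbf t(s)\,\mathrm e^{-(2\ell+1)B(s)}\,\mathrm ds .$$
Use $B$ as the variable of integration. By the Weierstrass theorem, these numbers determine $\mathbf t/\beta$ as a function of $B$. Its modulus is $\mathrm ds/\mathrm dB$, so we recover $L$, $\beta$ and $\mathbf t$.

Conditioning on $W$ shows that $\mathrm e^{\ell^2B(L)}\mathbb E[z_L^2\mathrm e^{\mathrm i\ell\phi_L}]$ is the sum of a term that is now known and
$$2\int_0^L\epsilon\,\mathbf t^2\,\mathrm e^{-(4\ell+4)B(s)}\,\mathrm ds .$$
The same argument recovers $\epsilon$.

(b) Put $R(s)=\int_s^L\mathrm e^{B(s)-B(r)}\mathrm dr$ and $\epsilon=\beta R^2$. Then $\dot R=\beta R-1$ and $R(L)=0$. Itô's formula gives
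$$\mathrm d\big(z_s+R\,\mathrm e^{\mathrm i\phi_s}\big)=\sqrt{2\epsilon}\;\mathrm e^{\mathrm i\phi_s}\,(\mathrm d\tilde W+\mathrm i\,\mathrm dW).$$
By Lévy's characterization, $z_L$ is Gaussian with mean $R(0)$ and covariance $2(\int_0^L\epsilon)\mathbf I$. Its law thus depends on $\beta$ through two continuous real functionals. By invariance of domain, these cannot be injective on an open three-parameter family of profiles. □

## Appendix B: Proofs to Section 6

### B.1. Proof of Proposition 6.1

Inner products in this proof are those of $L^2(\mathbb S)$. We have $\|U\|\asymp\lambda^{-m/4}$. Formula (6.4) without the $s$-derivatives bounds $KU$ pointwise by $C(1+\lambda|x|)\mathrm e^{-\lambda\Phi}$. Together with $\delta\ll\sqrt\lambda$, this gives

$$\|KU^\circ\|+\|\partial_sU^\circ\|\ll\sqrt\lambda . \tag{B1}$$

The potential $V$ has a single zero, which is non-degenerate. The harmonic approximation theorem[13,14] states that the two lowest eigenvalues of $-\mathcal D+\lambda^2V$ are then
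$$\lambda e_0+o(\lambda)\quad\text{and}\quad\lambda(e_0+\omega_1)+o(\lambda).$$
This is uniform in $s$, by compactness and the min–max principle. Indeed, after a rotation aligning the tangents, the quadratic forms for nearby values of $s$ have ratio uniformly close to one.

By (B1), the component of $U^\circ$ orthogonal to the ground state is $O(\lambda^{-1/2})$. Consequently

$$\langle KF,F\rangle\ge c\lambda\|F\|^2\qquad\text{for } F\perp U . \tag{B2}$$

*Step 1: contraction.* Let a prime denote $-\partial_s$. Write
$$u=IU^\circ+u^\perp,\qquad I=\langle u,U^\circ\rangle>0,\qquad q=\|u^\perp\|/I .$$
Differentiate $u^\perp=u-(I/\|U\|)U$ and pair the result with $u^\perp$. The derivative of the scalar factor drops out. From (B2) and (B1), respectively, we obtain almost everywhere
$$\|u^\perp\|'\le-c\lambda\|u^\perp\|+\delta I,\qquad I'\ge-C\sqrt\lambda\,(I+\|u^\perp\|).$$
Therefore

$$q'\le-c\lambda q+C\sqrt\lambda\,q(1+q)+\delta . \tag{B3}$$

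Fix $Q\ge1$ and suppose that $q(s_0)\le Q$. For large $\lambda$, (B3) implies that $q\le Q$ on $[0,s_0]$, and that $q'\le-c\lambda q/2+\delta$ there. It thus suffices to find $s_0\ge a/2$ with $q(s_0)\ll1$.

*Step 2: a point of low energy.* Consider parabolic cylinders of radius $\lambda^{-1}$ and duration $\lambda^{-2}$. After rescaling to unit size, (6.2) is uniformly parabolic with bounded coefficients. Harnack's inequality[16] therefore holds on these cylinders with a fixed constant.

Any two points of $\mathbb S$ can be joined by a chain of $\lceil C\lambda\rceil$ such cylinders. With $s_1=3a/4$, it follows that
$$\min u(s_1)\ge\mathrm e^{-C\lambda}\max u(s_2)$$
for some $s_2>s_1$ with $s_2-s_1\ll\lambda^{-1}$. The maximum principle gives $\max u(s_1)\ll\max u(s_2)$. Normalizing $\|u(s_1)\|=1$, we conclude that $u(s_1)\ge\mathrm e^{-C\lambda}U^\circ(s_1)$ pointwise.

Let $u_*$ solve (6.2) for $s\le s_1$, with $u_*(s_1)=U^\circ(s_1)$. For this solution $q(s_1)=0$. Step 1 gives $q\le1$ and $I'\ge-C\sqrt\lambda I$, so $\|u_*\|\ge\mathrm e^{-C\sqrt\lambda}$. By comparison, $\|u(a/2)\|\ge\mathrm e^{-C\lambda}$.

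Now $(\log\|u\|)'=-\langle Ku^\circ,u^\circ\rangle$. Hence, at some $s_0\in[a/2,3a/4]$,

$$\|\nabla u^\circ\|^2+\lambda^2\int V(u^\circ)^2\le C_1\lambda . \tag{B4}$$

*Step 3: overlap.* Work at $s_0$, and put $\Omega=\{\lambda V\le2C_1\}$. By (B4), $\int_\Omega(u^\circ)^2\ge1/2$. The Gagliardo–Nirenberg inequality gives $\|u^\circ\|_{L^4}\ll\lambda^{m/8}$. By Hölder's inequality,
$$\tfrac12\le\Big(\int_\Omega u^\circ\Big)^{2/3}\|u^\circ\|_{L^4}^{4/3},$$
so $\int_\Omega u^\circ\ge c\lambda^{-m/4}$. On $\Omega$ we have $U^\circ\ge c\lambda^{m/4}$. Both functions are non-negative, so $\langle u^\circ,U^\circ\rangle\ge c$. Thus $q(s_0)\ll1$, as required. □

### B.2. Proof of Lemma 6.2

*Coordinates.* In the planar and round cases, let $\Theta$ be the angle between $\xi$ and $\mathbf t$, and put $\omega=\sqrt{2\beta}$. Then

$$\Phi=\frac4\omega\Big(1-\cos\frac\Theta2\Big),\qquad Z=2\omega\sin\frac\Theta2\,\partial_\Theta,\qquad y=4\tan\frac\Theta4\;\frac{x}{|x|} \tag{B5}$$

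have the required properties. In particular, $\Phi$, $Z$ and $\mathcal D\Phi$ do not depend on $\gamma$.

In the non-resonant case, $\omega_2/\omega_1$ is not an integer. Hence $\nu\cdot\omega\ne\omega_j$ whenever $\nu_1+\nu_2\ge2$, and Poincaré's theorem[17] linearizes $Z$ analytically. To see the dependence on $\eta$, first remove the non-linear terms of degree at most $\ell$ by a polynomial change of variables, where $\ell\omega_1>\omega_2$. In the new variables, the linearizing coordinates are
$$y_j=\lim_{r\to\infty}\mathrm e^{r\omega_j}\,x_j\circ\exp(-rZ).$$
The limit is uniform for small complex $x$ and complex $\eta$ near $\eta(0)$, so it is jointly analytic.

*Conjugation.* On germs vanishing at $0$, let $Z^{-1}$ divide the coefficient of $y^\nu$ by $\nu\cdot\omega$. This solves (6.5), up to an additive function of $s$. By (6.4), equation (6.6) holds with
$$P=\mathrm e^{-\psi}\mathcal D\,\mathrm e^{\psi}+(\partial_sy)\cdot\partial_y+\partial_s\psi,$$
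where these $s$-derivatives are taken at fixed $\xi$. Choose the additive function so that $P1$ vanishes at $y=0$ and $\psi(0,\mathbf t(0))=0$. The coefficients then have the stated form, and
$$\Lambda(\ddot\eta,\gamma)=-Z^{-1}(\partial_\eta\Phi\cdot\ddot\eta)+\gamma\,\Xi .$$
In the round case $\Xi=\partial_\varphi^2\psi+(\partial_\varphi\psi)^2$, with $\varphi$ the azimuth about $\mathbf t$. In the other cases the last term is absent.

*Proof of* (a). For planar and round profiles, both claims follow from (B5). The critical point of $\Phi$ gives $\mathbf t$, and its Hessian gives $\beta$.

For a non-resonant profile, take $\mathbf t$ as the third axis, and put $\mathbf j=\xi\times\nabla\Phi=-(J_i\Phi)_i$. Then
$$j_1=-\frac{x_2}{\omega_2}+O(|x|^2),\qquad j_2=\frac{x_1}{\omega_1}+O(|x|^2),$$
$$j_3=\Big(\frac1{\omega_2}-\frac1{\omega_1}\Big)x_1x_2+O(|x|^3).$$
We claim that a symmetric matrix $S$ with $\mathbf j^{\mathsf T}S\,\mathbf j\equiv0$ is zero. The quadratic terms give $S_{11}=S_{12}=S_{22}=0$. Since $\omega_1\ne\omega_2$, the analytic germ $j_3$ is non-zero. We may divide by it to obtain
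$$2S_{13}j_1+2S_{23}j_2+S_{33}j_3\equiv0 .$$
The linear terms give $S_{13}=S_{23}=0$, and then $S_{33}=0$.

If two parameters have the same phase, they have the same $\mathbf t$. Subtracting their equations (6.3) and applying the claim shows that they have the same $\Sigma$.

Next, suppose that a variation $(\mathbf n,S)$ of $(\mathbf t,\Sigma)$, with $\mathbf n\perp\mathbf t$, lies in the kernel of $\partial_\eta\Phi$. Differentiating (6.3) gives $\mathbf j^{\mathsf T}S\,\mathbf j=-\mathbf n\cdot\xi$. The left side is $O(|x|^2)$, so $\mathbf n=0$. The claim then gives $S=0$.

*Proof of* (b). By (a), only the round case remains. Measure $\varphi$ from $\dot{\mathbf t}$. By (B5), variations of $\Phi$ contain only the azimuthal harmonics $0$ and $\pm1$, and $Z^{-1}$ preserves harmonics. Also,
$$\psi=\psi^{(0)}+\psi^{(1)}\cos\varphi,\qquad \psi^{(1)}=\omega^{-2}|\dot{\mathbf t}|\,|y|+O(|y|^2),$$
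with radial functions $\psi^{(0)}$ and $\psi^{(1)}$. Thus $\Xi$ has the non-zero second harmonic $-\frac12(\psi^{(1)})^2\cos2\varphi$. An element of the kernel of $\Lambda$ therefore has zero $\gamma$-component, and vanishes by (a). □

### B.3. Proof of Proposition 6.3

Choose $\rho_0$ so that the coefficients of $P$ are holomorphic and bounded on the polydisc of radius $2\rho_0$, and put $P^\rho=\rho^NP\rho^{-N}$. For $\rho$ in a compact subinterval of $(0,\rho_0]$, the coefficients of $P^\rho$ and their first derivatives have absolutely summable Taylor coefficients, with uniform bounds. They are therefore bounded multipliers for $|\cdot|$.

We also have $|\partial_jF|\le|NF|$ and $|\partial_j^*F|\le|(1+N)F|$. Writing the second-order terms in divergence form gives

$$|\langle P^\rho F,G\rangle|\ll|(1+N)F|\,|(1+N)G| . \tag{B6}$$

Since $Z\ge cN$, there is a constant $M$, depending on the subinterval, for which

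$$M\langle NZF,F\rangle-\langle P^\rho F,F\rangle\ge|NF|^2-C|F|^2 . \tag{B7}$$

We will produce the term $MNZ$ by letting the radius shrink with $\tau$, as in proofs of the abstract Cauchy–Kovalevskaya theorem.

Solve $Zv^{(0)}=p$. Choose the constant term of $v^{(0)}$, by one integration in $s$, so that $(\partial_s+P)v^{(0)}$ vanishes at $y=0$. Put
$$v^{(1)}=Z^{-1}(\partial_s+P)v^{(0)},\qquad E=(\partial_s+P)v^{(1)} .$$
These functions are smooth in $s$ with values in $\mathcal H_{\rho_0}$, and
$$(Z\partial_\tau-\partial_s-P)(v^{(0)}+\tau v^{(1)})=-\tau E .$$

Let $\Pi_\ell$ be the projection onto polynomials of degree at most $\ell$. In that space, solve
$$(Z\partial_\tau-\partial_s-\Pi_\ell P)r_\ell=\Pi_\ell E,\qquad r_\ell|_{s=a}=0,\qquad Zr_\ell|_{\tau=0}=0 .$$
This is a finite diagonal transport system with smooth coupling and zero inflow data. Integration along characteristics gives a Lipschitz solution.

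Take $M$ as in (B7) for $[\rho_0/\mathrm e,\rho_0]$. Put $T=1/M$, $\rho(\tau)=\rho_0\mathrm e^{-M\tau}$ and $\zeta=\rho(\tau)^Nr_\ell$. Then
$$(Z\partial_\tau-\partial_s+MNZ-\Pi_\ell P^\rho)\zeta=\rho^N\Pi_\ell E .$$
Pair this with $\zeta$ and integrate over $0\le\tau\le T$. The boundary term is zero at $\tau=0$ and non-negative at $\tau=T$. By (B7),
$$-\frac{\mathrm d}{\mathrm ds}\int_0^T|\zeta|^2\,\mathrm d\tau\le C\int_0^T|\zeta|^2\,\mathrm d\tau+C,$$
uniformly in $\ell$. By Gronwall's inequality, the $r_\ell$ are bounded in $L^\infty_sL^2_\tau(\mathcal H_{\rho_0/\mathrm e})$.

Let $r$ be a weak-star limit point, and put $R=\int_0^\tau r$ and $\rho_1=\rho_0/3$. The operators $Z$ and $P$ are bounded from $\mathcal H_{\rho_0/\mathrm e}$ to $\mathcal H_{\rho_1}$. Integrating the truncated equation in $\tau$ and passing to the limit gives
$$Zr-\partial_sR-PR=\tau E .$$
In particular, $\partial_sR\in L^\infty_sL^2_\tau(\mathcal H_{\rho_1})$. Thus $v=v^{(0)}+\tau v^{(1)}+R$ satisfies (6.7) and has the stated regularity. This regularity implies that $v$ is bounded and continuous, and that $v(s,\cdot)$ is bounded in $H^1(0,T;\mathcal H_{\rho_1})$, uniformly over all $s$.

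Finally, integration by parts in (6.8) gives
$$(\lambda Z-\partial_s-P)w=-\mathrm e^{-\lambda T}Zv|_{\tau=T}.$$
Also $w=1+O(\lambda^{-1})$ in $\mathcal H_{\rho_1}$. Decrease $a$, and choose $\chi$ supported where all $|y_j|<\rho_1/2$. The derivatives of $\chi$ are supported where $\Phi\ge c$. By (6.6), $U$ is an approximate solution with exponentially small error. □

### B.4. Proof of Theorem 6.4

By passing to positional marginals, we may assume that $f_1,f_2$ are measures on $\mathbb R^d$. Subscripts $1,2$ now refer to the two arms. Their functions (6.1) agree at $s=0$.

*Step 1: the bending compliances at the base.* Apply Proposition 6.1 with $b=1$ to both arms. The normalized functions $(\chi_i\mathrm e^{-\lambda\Phi_i})^\circ$ at $s=0$ differ by $o(1)$ in $L^2$. They must concentrate at the same point $\mathbf t$. After rescaling by $\sqrt\lambda$, they must also converge to the same Gaussian. By (6.3), the bending compliances agree at $s=0$.

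Under (ii), both arms are therefore non-resonant near $0$. In all three cases, Lemma 6.2 and Proposition 6.3 now apply to both arms, and we may take common values of $a$, $T$ and $\rho_1$.

*Step 2: matching at the base.* Apply Proposition 6.1 to the functions (6.8). Then
$$\|U_1^\circ(0)-U_2^\circ(0)\|\ll\mathrm e^{-c\lambda}.$$
Their gradients are bounded by a power of $\lambda$, so the same estimate holds in the uniform norm with a smaller $c$. Divide each function by its value at $\mathbf t$ and clear denominators. For $s=0$ and $\xi$ near $\mathbf t$, we obtain

$$\mathrm e^{-\lambda\Phi_1+\psi_1}w_1(\xi)w_2(\mathbf t)=\mathrm e^{-\lambda\Phi_2+\psi_2}w_2(\xi)w_1(\mathbf t)+O(\mathrm e^{-c\lambda}). \tag{B8}$$

Restrict to the neighbourhood where $\Phi_1,\Phi_2<c/2$, and recall that $w_i\to1$. Letting $\lambda\to\infty$ gives first $\Phi_1=\Phi_2$, and then $\psi_1=\psi_2$. By Lemma 6.2(a) and (6.5),

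$$\eta_1(0)=\eta_2(0),\qquad\dot\eta_1(0)=\dot\eta_2(0). \tag{B9}$$

Under (iii), both arms are therefore curved at $0$. In view of (B9), we may repeat the construction with the same family of charts $y(\xi;\eta)$ for both arms, and (B8) still holds.

Put $b_i(\tau)=v_i(0,\tau,0)$, and let $\star$ denote convolution on $[0,\tau]$. Define
$$\tilde v_1=v_1+b_2+b_2\star v_1,\qquad \tilde v_2=v_2+b_1+b_1\star v_2,\qquad z=\tilde v_1-\tilde v_2 .$$
Each $\tilde v_i$ has the regularity of $v_i$ and satisfies the same equations (6.7). Indeed, $Z_1\partial_\tau-\partial_s-P_1$ sends $b_2$ to $-b_2p_1$ and sends $b_2\star v_1$ to $b_2p_1$. The other index is symmetric.

For small real $y$, (B8) now says that
$$\int_0^T\mathrm e^{-\lambda\tau}z(0,\tau,y)\,\mathrm d\tau=O(\mathrm e^{-\lambda T_1}),\qquad T_1=\min(T,c/2).$$
We use local uniqueness for the Laplace transform (ref. [11], Appendix 2). It states that, if $F\in L^1(0,T_1)$ and $\int_0^{T_1}\mathrm e^{-\lambda\tau}F\,\mathrm d\tau=O(\mathrm e^{-\lambda T_1})$ as $\lambda\to+\infty$, then $F=0$. Replace $T$ by $T_1$. By analyticity in $y$, we conclude that

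$$z|_{s=0}=0\qquad(0\le\tau\le T). \tag{B10}$$

*Step 3: the equation for the difference.* Write $Z=Z_1$ and $P=P_1$, and let $\omega$ be the frequency vector of the first arm. Put
$$\Delta_0=|\eta_1-\eta_2|+|\dot\eta_1-\dot\eta_2|,\qquad\Delta=\Delta_0+|\ddot\eta_1-\ddot\eta_2|+|\gamma_1-\gamma_2| .$$
We have
$$(Z\partial_\tau-\partial_s-P)z=F,\qquad F=(P_1-P_2)\tilde v_2-(Z_1-Z_2)\partial_\tau\tilde v_2 .$$
Let $\rho_2=\rho_1/2$. The operators $P_1-P_2$ and $Z_1-Z_2$ have norm $O(\Delta)$ from $\mathcal H_{\rho_1}$ to $\mathcal H_{\rho_2}$. Hence

$$\int_0^T|\rho_2^NF|^2\,\mathrm d\tau\ll\Delta(s)^2 . \tag{B11}$$

Let $\Lambda_s$ be the map of Lemma 6.2(b) for the first arm at $s$. That lemma and (6.7) give, in $\mathcal H_{\rho_2}$,

$$Zz|_{\tau=0}=\Lambda_s(\ddot\eta_1-\ddot\eta_2,\ \gamma_1-\gamma_2)+O(\Delta_0). \tag{B12}$$

The map $\Lambda_0$ is injective and has finite-dimensional domain. Thus $\Pi_\ell\Lambda_0$ is injective for some $\ell$. For small $a$, the maps $\Pi_\ell\Lambda_s$ are then uniformly bounded below.

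The numbers $\nu\cdot\omega(0)$ form a discrete set. Choose $\kappa$ outside this set, with $\kappa>\ell\max_j\omega_j(0)$. Let $\Pi$ project onto the finitely many monomials with $\nu\cdot\omega(0)<\kappa$. For a constant $Q\ge1$, put
$$\mathcal B=(\mathbf I-\Pi)-Q\,\Pi .$$
As $s\to0$, the ratio $\nu\cdot\omega(s)/\nu\cdot\omega(0)$ tends to one uniformly in $\nu\ne0$. After decreasing $a$, we therefore have

$$\mathcal B\,(Z-\kappa)\ge c . \tag{B13}$$

Write $z_0=\rho_2^Nz|_{\tau=0}$. By (B12),
$$\langle\Pi Zz_0,z_0\rangle\ge c\Delta^2-C\Delta_0^2,\qquad\langle(\mathbf I-\Pi)Zz_0,z_0\rangle\le C\Delta^2 .$$
Fix $Q$ so large that

$$-\tfrac12\langle\mathcal BZz_0,z_0\rangle\ge\Delta^2-C\Delta_0^2 . \tag{B14}$$

*Step 4: the Carleman estimate.* Take $M$ as in (B7) for $[\rho_2/\mathrm e,\rho_2]$, and decrease $T$ so that $T\le1/M$. Put
$$\rho(\tau)=\rho_2\mathrm e^{-M\tau},\qquad\zeta=\mathrm e^{-\mu(\tau+\kappa s)}\rho(\tau)^Nz .$$
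Then
$$\big(Z\partial_\tau-\partial_s+\mu(Z-\kappa)+MNZ-P^\rho\big)\zeta=\mathrm e^{-\mu(\tau+\kappa s)}\rho^NF .$$
Pair this with $\mathcal B\zeta$ and integrate over $[0,a]\times[0,T]$. All terms are square integrable, because $\rho\le\rho_1/2$. They contribute as follows.

- The boundary term at $s=0$ vanishes, by (B10).
- The boundary terms at $s=a$ and $\tau=T$ are $O(\mathrm e^{-2\mu\kappa a_0})$, where $a_0=\min(a,T/\kappa)$.
- The boundary term at $\tau=0$ is at least $\int_0^a(\Delta^2-C\Delta_0^2)\mathrm e^{-2\mu\kappa s}\,\mathrm ds$, by (B14).
- The term containing $\mu(Z-\kappa)$ is at least $c\mu\iint|\zeta|^2$, by (B13).
- The terms $MNZ-P^\rho$ contribute at least $-C\iint|\zeta|^2$. Indeed, $\Pi$ projects onto finitely many monomials, so (B6) and (B7) bound the integrand below by $|N\zeta|^2-C|(1+N)\zeta|\,|\zeta|$.
- The right side is at most $\frac{c\mu}2\iint|\zeta|^2+\frac C\mu\int_0^a\Delta^2\mathrm e^{-2\mu\kappa s}\,\mathrm ds$, by (B11).

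For large $\mu$, it follows that

$$\int_0^a\Delta^2\mathrm e^{-2\mu\kappa s}\,\mathrm ds\ll\int_0^a\Delta_0^2\,\mathrm e^{-2\mu\kappa s}\,\mathrm ds+\mathrm e^{-2\mu\kappa a_0}. \tag{B15}$$

By (B9), $\Delta_0(s)\le\int_0^s\Delta$. Young's convolution inequality then bounds the integral on the right of (B15) by $(\mu\kappa)^{-2}$ times the integral on the left. Absorbing it, we obtain
$$\int_0^{a_0}\Delta(s)^2\,\mathrm e^{2\mu\kappa(a_0-s)}\,\mathrm ds\ll1,$$
as $\mu\to\infty$. Hence $\Delta=0$ on $[0,a_0]$, and the profiles agree there. □
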